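# Non-Oscillation of Definable Gradient Iterations and Primal Convergence of the Damped Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nuclear norm minimization, as for convex programming in general, the classical theory of the proximal point algorithm gives convergence of the multipliers in the method of multipliers. For the primal iterates it gives only optimality of the accumulation points. We approach this gap through a general theorem. If $\phi$ is semialgebraic or globally subanalytic, and $\nabla\phi$ is Lipschitz continuous and strongly monotone, then every semialgebraic function is eventually monotone along every bounded orbit of $\nabla\phi$. This proves, in every dimension, the discrete-time form of the gradient non-oscillation conjecture for the gradient method with a constant steplength below $1/L$. The objective need not be convex.

It follows that the whole primal sequence of the method of multipliers converges for nuclear norm minimization, and that its rank is eventually constant. We assume that a dual solution exists, the penalty is constant, the multiplier steplength $\tau$ lies in $(0,1)$, and the sub-problems are solved exactly with a semialgebraic tie-breaking rule. No uniqueness, strict complementarity or error bound is needed. The undamped case $\tau=1$ is settled only when the dual function has a Lipschitz gradient near the limit.

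**Key words.** Nuclear norm minimization, proximal point method, method of multipliers, gradient conjecture, non-oscillation, subanalytic geometry.

**AMS subject classification.** 32B20, 37N40, 65K05, 90C25.

## 1 Introduction

Let $f_0$ be a closed proper convex function on a Euclidean space, $\mathcal A$ a linear map into $\Re^d$, and $\mathcal Q\subseteq\Re^d$ a closed convex cone with dual cone $\mathcal Q^*$. Consider

$$\min\{f_0(X):\ \mathcal A(X)\in b+\mathcal Q\}.\tag{1}$$

When $f_0$ is the nuclear norm and $\mathcal Q$ is the product of $\{0\}$ and a second order cone, this is the nuclear norm minimization (NNM) problem. Liu, Sun and Toh [15] developed proximal point algorithms (PPAs) for it. Their dual PPA is the method of multipliers [18]. With a constant parameter $\lambda>0$ and a steplength $\tau$, the exact method is

$$\begin{aligned}X^{k+1}&\in\arg\min_X\Big\{f_0(X)+\tfrac1{2\lambda}\big\|\Pi_{\mathcal Q^*}[y^k+\lambda(b-\mathcal A(X))]\big\|^2\Big\},\\ y^{k+1}&=(1-\tau)y^k+\tau\,\Pi_{\mathcal Q^*}[y^k+\lambda(b-\mathcal A(X^{k+1}))],\end{aligned}\tag{2}$$

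where $\Pi$ denotes metric projection. In [15, 18], $\tau=1$.

The sequence of interest is $\{X^k\}$. However, [15, Theorem 3.3] proves convergence of $\{y^k\}$ and only optimality of the accumulation points of $\{X^k\}$. Error bounds give rates for the residuals [3], and the recent general analysis in [13] again gives optimal cluster points. The difficulty is that $X^{k+1}$ is a function of $y^k$ which may be discontinuous at the limit $\bar y$. Its value can depend on the direction of $y^k-\bar y$, on the direction from which that direction is approached, and so on.

The multiplier update is a gradient step on a Moreau–Yosida regularization, so this is a question about the fine geometry of gradient trajectories. For analytic gradient flows, Kurdyka, Mostowski and Parusiński [12] proved Thom's conjecture that the secant directions converge. The stronger *non-oscillation conjecture* (see [16]) asserts that a convergent trajectory eventually stays inside or outside any given analytic set. Partial results in dimension three and on singular surfaces are in [19, 8]. We know of no proof in general dimension, in continuous or discrete time. Convexity and the Łojasiewicz inequality alone do not even imply convergence of the secants [5].

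We prove the discrete-time statement. A set or function is called *definable* if it is globally subanalytic. This class contains the semialgebraic functions and the restrictions of analytic functions to closed balls.

**Theorem 1.1. (Non-oscillation)** *Let $\phi$ be a definable differentiable function on an open convex set $\mathcal O\subseteq\Re^d$. Assume that $P=\nabla\phi$ is Lipschitz continuous and strongly monotone. If the sequence $y^{k+1}=P(y^k)$ stays in a compact subset of $\mathcal O$, then $h(y^k)$ is eventually monotone for every definable $h:\Re^d\to\Re$. In particular, every definable set contains $y^k$ either for finitely many $k$ or for all large $k$.*

The function $h$ need not be continuous. We draw three consequences. First, the secants, tangents and convergence ratios of the gradient method all have limits. Second, for semialgebraic data, $0<\tau<1$ and semialgebraic tie-breaking, a bounded primal sequence in (2) converges whenever a dual solution exists. Third, the ranks of the iterates stabilize, both for this method and for the singular value thresholding (SVT) algorithm [2] with a short constant step. Earlier identification results assume nondegeneracy [9] or confine the rank to an interval [7].

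Section 2 collects tools on definable families. Section 3 constructs a manifold to which the orbit is closer than every scale at which it is known to behave regularly. Section 4 studies the motion normal to this manifold. Section 5 shows that a nonzero distance to it would produce a further regular scale, which proves Theorem 1.1. Section 6 returns to the PPAs, and Section 7 discusses what remains open.

## 2 Definable families and tame sequences

We use cell decomposition, definable choice, generic smoothness and uniform finiteness freely; see [6]. In particular, a bounded definable family of functions of one variable has uniformly bounded variation. We also need two published results.

**Proposition 2.1.** ([10]) *A bounded definable set has a finite definable partition such that any two points $x,x'$ of one piece are joined in that piece by a definable path of length at most $C\|x-x'\|$.*

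**Proposition 2.2.** ([17, 14]) *For a definable function $\varphi(x,s)$ with $s\in\Re$, there is a finite cylindrical partition into graphs over $x$ and bands between graphs such that, on each band, $s\ne\theta(x)$ and*

$$\varphi=A(x)|s-\theta(x)|^\alpha\,U\big(\beta(x),A_1(x)|s-\theta(x)|^{\delta},A_2(x)|s-\theta(x)|^{-\delta}\big).$$

*Here $\alpha$ is rational, $1/\delta$ is a positive integer, and the functions of $x$ are definable. The argument of $U$ is bounded, and $U$ is analytic and nonzero near the closure of the range of that argument.*

Apply this with each coordinate in the role of $s$. For $\varphi$ on an open definable $D\subseteq\Re^n$, we obtain a closed definable $Z\supseteq\partial D$ with $\dim Z<n$, off which $\varphi$ is $C^1$ and

$$\|\nabla\varphi(x)\|\le C|\varphi(x)|/\operatorname{dist}(x,Z).\tag{3}$$

The next result controls the Hausdorff distance $d_H$ in a definable family by finitely many bounded coordinates. A related one-parameter estimate appears in [4].

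**Proposition 2.3.** *Let $\{S_a\}_{a\in A}$ be a definable family of nonempty subsets of an open ball $\mathbb B$. There is a bounded definable map $\beta$ on $A$ with $d_H(S_a,S_{a'})\le\|\beta(a)-\beta(a')\|$ for all $a,a'$.*

**Proof.** We use induction on $\dim A$. It suffices to treat each piece of a finite partition, since a large multiple of the index of the piece can be appended to $\beta$. Thus we may assume that $A$ is bounded and open, and discard subsets of lower dimension.

Put $h(a,z)=\operatorname{dist}(z,S_a)$, so that $d_H(S_a,S_{a'})=\sup_{z\in\mathbb B}|h(a,z)-h(a',z)|$. Since $h$ is 1-Lipschitz in $z$, continuity in $a$ can be tested at rational $z$. Hence, after discarding a subset, $h$ is continuous. It is $C^1$ off a closed nowhere dense definable set $\Xi$, and we may assume that every fiber $\Xi_a$ is nowhere dense. For a definable selection $z(a)\notin\Xi_a$, wherever it is differentiable,

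$$|\partial_ah(a,z(a))\dot a|\le|d[h(a,z(a))]\dot a|+\|dz(a)\dot a\|.\tag{4}$$

For generic $a$, the covectors $\partial_ah(a,z)$ form a bounded set. Otherwise, on some box and for some coordinate, there would be a definable family of selections $z_N$ with $|\partial_1h(a,z_N(a))|\ge N$. By (4), this contradicts uniformly bounded variation along segments.

Select $z_1(a),\dots,z_l(a)$ whose covectors form a basis of the span of all these covectors, with at least half the supremal volume. By Cramer's rule, every covector is a combination of them with coefficients in $[-2,2]$. Put $\beta(a)=(a,(z_i(a),h(a,z_i(a)))_i)$. After discarding another subset, $\beta$ is $C^1$, and (4) gives $|\partial_ah(a,z)\dot a|\le C\|d\beta(a)\dot a\|$ off $\Xi$.

Apply Proposition 2.1 to $\beta(A)$. For each resulting path $a(t)$ and generic $z$, the point $(a(t),z)$ lies in $\Xi$ for only finitely many $t$. Integrating along the path and rescaling $\beta$ proves the assertion. □

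**Definition 2.1.** A sequence $\{a_k\}$ is *tame* if

1. $\beta(a_k)$ has bounded variation for every bounded definable $\beta$;
2. $\varphi(a_{k+1})\asymp\varphi(a_k)$ for every positive definable $\varphi$.

Here $\asymp$ means that the ratio is bounded above and away from zero. Along a tame sequence, membership in a definable set is eventually constant, and every definable function has a limit in $[-\infty,\infty]$. To prove Theorem 1.1, it suffices to show that $\{y^k\}$ is tame and then consider the set $\{h\circ P\ge h\}$.

## 3 A manifold closer than every regular scale

Throughout Sections 3–5, the assumptions of Theorem 1.1 hold and $k$ is large. The function $V=\phi-\frac12\|\cdot\|^2$ satisfies

$$V(y^{k+1})-V(y^k)\ge\tfrac12\|y^{k+1}-y^k\|^2,\qquad \|\nabla V(y^{k+1})\|\le C\|y^{k+1}-y^k\|.$$

For a definable $C^1$ function and a sequence in a compact subset of its domain, these inequalities imply finite length [1, Theorem 2.9]. So $y^k\to\bar y=P(\bar y)$, and $P$ is a bi-Lipschitz homeomorphism near $\bar y$.

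**Definition 3.1.** A positive sequence $\rho=\{\rho_k\}$ is a *regular scale* if there are centers $c_k$ such that $(c_k,\rho_k)$ is tame and $(y^k-c_k)/\rho_k$ has bounded variation.

By shifting the centers, we may assume that this quotient tends to zero. Constant sequences are regular.

Call a definable set $S$ *close* if $\operatorname{dist}(y^k,S)=o(\rho_k)$ for every regular $\rho$. Since $\operatorname{dist}(c_k,S)/\rho_k$ has a limit, a set that is not close eventually satisfies $\operatorname{dist}(y^k,S)\ge\rho_k$ for some regular $\rho$. Consequently, if a finite union is close, so is one of its members.

The set $\Re^d$ is close. Fix a close set $M$ of least dimension $n$. By decomposition, we may assume that, in suitable orthonormal coordinates, $M$ is the graph of a $C^2$ map with bounded derivative over an open set $D\subseteq\Re^n$. Let $T(m)$ be its tangent projector and $\pi$ its nearest point projection. Put

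$$r_k=\operatorname{dist}(y^k,M),\qquad m_k=\pi(y^k).$$

Then $r_k=o(\rho_k)$ for every regular $\rho$. We shall show that $r_k=0$ eventually.

**Proposition 3.1.** *Given finitely many definable functions on $M$, there is a regular scale $\rho$ with the following property. The ball of radius $\rho_k$ about the projection of $y^k$ to $\Re^n$ lies in $D$, and over this ball each given function is $C^1$ with $\|\nabla\varphi\|\le C|\varphi|/\rho_k$.*

**Proof.** Take $Z$ as in (3). The part $\widetilde Z$ of the closure of $M$ lying over $Z$ has dimension less than $n$. Hence $\operatorname{dist}(y^k,\widetilde Z)\ge\rho_k$ for a regular $\rho$. Segments in $D$ lift to paths of comparable length in $M$, and $r_k=o(\rho_k)$. So the projection of $y^k$ lies in $D$ at distance at least $c\rho_k$ from $Z$. Replace $\rho$ by $c\rho/2$. □

We call such a scale *safe* for the given functions. These always include the entries of $T$. Over distances $o(\rho_k)$ from $y^k$, each given function either vanishes identically or varies by a factor $1+o(1)$.

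A positive definable function $f$ on $M$ is *reached* if $\limsup r_k/f(m_k)>0$. Besides $\pi$, we use the projection $x\mapsto m\in M$ defined, for a constant $t>0$, by

$$T(m)(x-m)+\tfrac12(\|x-m\|^2-s^2)\frac{\nabla f(m)}{f(m)}=0,\qquad s=tf(m).\tag{5}$$

**Proposition 3.2.** *The sequence $\{m_k\}$ is tame. If $f$ is reached, then $f(m_k)=o(\rho_k)$ for every $\rho$ that is safe for $f$. Moreover, (5) with $x=y^k$ has a locally unique solution, and these solutions form a tame sequence.*

**Proof.** Let $\beta$ be bounded and definable, and let $\rho$ be safe for it. Near $y^k$, the curvature of $M$ is $O(1/\rho_k)$. Thus the maps $z\mapsto\beta(\pi(c_k+\rho_kz))$ are uniformly Lipschitz on a small fixed ball. Their graphs form a definable family with the tame parameter $(c_k,\rho_k)$. By Proposition 2.3, the uniform distances between consecutive maps are summable. Since $(y^k-c_k)/\rho_k$ has bounded variation, so does $\beta(m_k)$.

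For positive $\varphi$ and $\rho$ safe for it, $\varphi(m_k)/\varphi(\pi(c_k))\to1$. This gives the second property of tameness. It also shows that $f(m_k)/\rho_k$ has a limit, which is zero if $f$ is reached.

Take $\rho$ safe also for $f$ and $\nabla f$. Within $c\rho_k$ of $y^k$, the derivative in $m$ of the left side of (5) is $-I+O(c)$. For small $c$, the solution is therefore locally unique and Lipschitz in $x$. The argument for $\pi$ now applies to it. □

If $n=d$, then already $y^k=m_k$. Assume henceforth that $n<d$.

Let $m$ solve (5), and suppose that $q=\operatorname{dist}(x,M)/f(\pi(x))$ is $O(t)$. From $\|m-\pi(x)\|\le C\|T(m)(x-m)\|$ and (5), we obtain

$$\|m-\pi(x)\|=o(s)\,|q/t-1|,\qquad \|x-m\|/s-1=(1+o(1))(q/t-1).\tag{6}$$

Define the invariance defect $\kappa(m)=\operatorname{dist}(P(m),M)+\operatorname{dist}(P^{-1}(m),M)$. Since $\kappa(m_k)\le C(r_{k-1}+r_k+r_{k+1})$, it either vanishes near $m_k$ or is reached. For $x$ within $o(\rho_k)$ of $y^k$, the bi-Lipschitz property and tameness give

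$$\operatorname{dist}(P(x),M)+\kappa(m_k)\asymp\operatorname{dist}(x,M)+\kappa(m_k).\tag{7}$$

Finally, put $\mathcal W=M\times(0,\infty)$.

**Proposition 3.3.** *Given finitely many definable functions on $\mathcal W$, there are finitely many positive definable functions on $M$, called breakpoints, with the following property over suitable safe balls. Let $f_-<f_+$ be consecutive breakpoints, allowing $0$ and $\infty$ at the ends. For $2f_-\le s\le f_+/2$, each given function is zero or has the form*

$$\varphi=e(m)s^\alpha U\big(\beta_0(m),(f_-/s)^\delta,(s/f_+)^\delta\big).\tag{8}$$

*Here $\beta_0$ is bounded, $|U|\asymp1$, and $U$ is analytic near the closure of the range of its argument. If $\alpha\ne0$, then $|e|^{-1/\alpha}$ is a breakpoint. A bounded $\varphi$ can also be written without the factor $es^\alpha$, if $U$ is allowed to vanish.*

**Proof.** Use Proposition 2.2. By tameness, the safe balls eventually lie in one base cell. Take as breakpoints the positive band boundaries and the nonzero finite functions among $|\theta|$, $|A_1|^{-1/\delta}$ and $|A_2|^{1/\delta}$. Write $|s-\theta|$ as $s(1-\theta/s)$ or $|\theta|(1-s/\theta)$ to obtain (8). Adding breakpoints preserves this form, so we may add $|e|^{-1/\alpha}$.

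If $\varphi$ is bounded, then $es^\alpha$ is a bounded function of $m$ times a nonnegative power of $f_-/s$ or $s/f_+$. After decreasing $\delta$, this factor can be absorbed into $U$. □

## 4 The normal motion in two forms

### 4.1 The spherical form and the cap form

A point $a=(m,s)\in\mathcal W$ is called a *base*. We divide $\mathcal W$ into *leaves* in two ways.

* In the *spherical form*, the only leaf is $\mathcal W$, and we put $B=1$.
* In the *cap form*, we fix a reached function $f$ and a radius $B\ge1$. The leaves are the graphs $s=tf(m)$, $t>0$.

Let $\mathcal T(a)$ be the tangent projector of the leaf through $a$. Define

$$\nu(v)=\big(v,\tfrac12(\|v\|^2-1)\big),\qquad \Sigma_a=\{v:\ \|v\|\le B,\ \mathcal T(a)\nu(v)=0\}.$$

Given a leaf, we decompose a point as $x=m+sv$, with $a$ on the leaf and $\mathcal T(a)\nu(v)=0$. In the spherical form, $m=\pi(x)$ and $\Sigma_a$ is the unit normal sphere. In the cap form, $m$ solves (5) and $\Sigma_a$ is a nearly flat cap. Its unit vectors again form the unit normal sphere.

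For $v\in\Sigma_a$, decompose $P(m+sv)=m^++s^+v^+$, with $a^+=(m^+,s^+)$ on the leaf of $a$. Define the *energy* by

$$\mathcal E(a,v)=\phi(m+sv)-s\langle a^+,\nu(v)\rangle,\qquad E=\mathcal E/s^2.$$

For a bounded definable map $\beta$ whose entries include those of $\mathcal T$, define the *speed*

$$\sigma_\beta(a,v)=\|v^+-v\|+\|\beta(a^+)-\beta(a)\|.$$

We write $\sigma_0$ for $\sigma_{\mathcal T}$ and often omit $a$. These objects are definable. We extend them by constants where the construction is not meaningful.

Let $\eta>0$ be a small tolerance. A base is *admissible at time $k$* if the following hold.

* We have $\|y^k-m\|+r_{k+1}=O(s)$ and $s\le\eta\min\{1,\rho_k\}$ for the safe scale in use. In the spherical form, also $\kappa(m)\le\eta s$.
* The finitely many functions used in the argument at hand satisfy
$$s\|\nabla\varphi\|\le C|\varphi|,\qquad\text{and}\qquad s\|\nabla\varphi\|\le\eta\ \text{ if }\varphi\text{ is bounded}.\tag{9}$$
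Derivatives are taken along the leaf, at heights $\asymp s$ and within $O(s)$ of $y^k$ or $y^{k+1}$.

Constants denoted by $c$ or $C$ do not depend on $\eta$, which is taken as small as needed. For any finite family and any $\eta$, there are two sources of admissible bases for large $k$.

* By Proposition 3.1, bases on the graph of a reached $f$ within $O(f)$ of $y^k$ are admissible in the cap form, if $r_k=O(f(m_k))$.
* By Proposition 3.3, (9) holds in all directions of $\mathcal W$ when $s$ is a large factor away from the breakpoints. This applies when $s=r_k$ or $s=O(f(m_k))$ with $f$ reached.

At an admissible base we have $s^+\asymp s$, by (7) or by tameness. The maps $v\mapsto a^+/s$, $v^+$, $\sigma_\beta$ are uniformly Lipschitz. Also, if $a_1,a_2$ are leaf points within $O(s)$ of $a^+$, then

$$\|(I-\mathcal T(a))(a_1-a_2)\|\le C\big(\|\mathcal T(a_1)-\mathcal T(a)\|+\eta\|a_1-a_2\|/s\big)\|a_1-a_2\|.\tag{10}$$

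### 4.2 Three estimates

The first two estimates say that the normal motion is nearly an ascent of $E$. The third says that slow points of equal energy move the base in nearly the same way.

**Proposition 4.1.** *In either form, the following hold at an admissible base.*

*(a) Along a definable curve in $\Sigma_a$, $|dE|\le C\sigma_0\|dv\|$ almost everywhere.*

*(b) If $v,v'\in\Sigma_a$, $\|v'-v^+\|\le\epsilon$ and $\|\mathcal T(a^+)-\mathcal T(a)\|\le\epsilon$, then*
$$E(v')-E(v)\ge c\|v^+-v\|^2-C\epsilon^2.$$

*(c) For all $v_1,v_2\in\Sigma_a$,*
$$\|a_1^+-a_2^+\|\le Cs\big(|E(v_1)-E(v_2)|+\sigma_0(v_1)+\sigma_0(v_2)\big).$$

*Moreover, $E$ has uniformly bounded oscillation on $\Sigma_a$.*

**Proof.** Using $\nabla\phi(m+sv)=m^++s^+v^+$, direct differentiation gives

$$\begin{aligned}d\mathcal E={}&\langle a^+,da\rangle+s^+\langle\nu(v^+),da\rangle-s\langle\nu(v),da^+\rangle\\&+ss^+\langle v^+-v,dv\rangle-\tfrac12\|v^+-v\|^2s^+ds.\end{aligned}\tag{11}$$

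The vector $\nu(v)$ is normal at $a$, and $da^+$ is tangent at $a^+$. Hence $|\langle\nu(v),da^+\rangle|\le C\sigma_0\|da^+\|$. Likewise, $|\langle\nu(v^+),da\rangle|\le C\sigma_0\|da\|$. Taking $da=0$ proves (a).

Convexity of $\phi$ gives

$$\begin{aligned}\phi(m+sv')-s\langle a^+,\nu(v')\rangle\ge{}&\phi(m+sv)-s\langle a^+,\nu(v)\rangle\\&+\tfrac12ss^+\big(\|v^+-v\|^2-\|v^+-v'\|^2\big).\end{aligned}\tag{12}$$

This holds for any representation $P(m+sv)=m^++s^+v^+$. The left side differs from $\mathcal E(v')$ by $s\langle a'^+-a^+,\nu(v')\rangle$. Since $\|a'^+-a^+\|\le Cs\|v'-v\|$, the oscillation bound follows. Under the assumptions of (b), (10) bounds this difference by $Cs^2(\epsilon+\eta\|v'-v\|)\|v'-v\|$. This proves (b).

For (c), first let $v_1(a),v_2(a)$ be definable sections. Include their entries and $\mathcal E_1-\mathcal E_2$ among the functions in (9). Then $s\|dv_i\|+\|da_i^+\|\le C\|da\|$ along the leaf. Subtracting the two instances of (11) yields

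$$\|\mathcal T(a)(a_1^+-a_2^+)\|\le C|\mathcal E_1-\mathcal E_2|/s+Cs\big(\sigma_0(v_1)+\sigma_0(v_2)\big).$$

By (10), the normal component is at most $Cs\sigma_0(v_1)+C\eta\|a_1^+-a_2^+\|$. So (c) holds for these sections.

Now let $H(a)\in[0,\infty]$ be the best constant in (c) at $a$. Choose sections for which the ratio of the two sides, with $C=1$, is at least $\frac12\min\{H(a),1/s\}$. The estimate for this single pair bounds $H(a)$ at admissible bases. □

### 4.3 Branches, length and barriers

We adapt Kurdyka's method of minimizing the gradient on level sets [11]. For $e\in E(\Sigma_a)$, let

$$\omega_0(e)=\min\{\sigma_0(v):E(v)=e\},$$

and let $\zeta(e)$ be a minimizer, chosen definably in $(a,e)$. Proposition 4.1(a) gives $1\le C\omega_0\|\zeta'\|$ almost everywhere. Since $\zeta$ has uniformly bounded variation,

$$\int_{E(\Sigma_a)}\frac{de}{\omega_0(e)}\le C.\tag{13}$$

**Proposition 4.2.** *There are finitely many definable sections $v_i(a)$, called branches, such that at an admissible base every $v\in\Sigma_a$ has an index $i$ with*

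$$|E(v)-E(v_i)|+\sigma_0(v_i)+\|a^+-a_i^+\|/s\le C\sigma_0(v).\tag{14}$$

**Proof.** Divide the compact set $E(\Sigma_a)$ into boundedly many points and open intervals on which $\omega_0$ is continuous and monotone. Take the values of $\zeta$ at those points as the branches.

If $E(v)$ lies in one of the intervals, move to the endpoint $e_i$ toward which $\omega_0$ does not increase. Lower semicontinuity gives $\omega_0(e_i)\le\sigma_0(v)$, and (13) gives $|e_i-E(v)|\le C\sigma_0(v)$. If $E(v)$ is one of the points, take that point. The last term is bounded by Proposition 4.1(c). □

**Proposition 4.3. (Length)** *There is a bounded definable $\beta$ with the following property. If $y^k=m+sv$ has admissible bases $a_k$ on one leaf and coordinates $v_k\in\Sigma_{a_k}$ for $k_0\le k\le N$, then*

$$\sum_{k=k_0}^{N-1}\|v_{k+1}-v_k\|\le C+C\sum_{k=k_0}^{N-1}\|\beta(a_{k+1})-\beta(a_k)\|.$$

**Proof.** On $[\min E,\max E]$, let $\chi_a(e)$ be $e-\min E$ plus the total variation of the coordinates of $\zeta$ up to $e$, with jumps omitted. By uniform finiteness, $\chi$ is definable and bounded. It is continuous in $e$, with $\chi_a'\ge1$ almost everywhere and $\chi_a'\ge c/\omega_0$ almost everywhere on $E(\Sigma_a)$.

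Put $W(a,v)=\chi_a(E(a,v))$. Apply Proposition 2.3 to the graphs of $W(a,\cdot)$ and append $\mathcal T$, obtaining $\beta_1$. Define

$$\omega_a(e)=\min\big\{1,\inf\{\sigma_{\beta_1}(v):E(v)=e\}\big\},\qquad \Theta_a(\chi_a(e))=\int_{\min E}^e\frac{de'}{\omega_a(e')}.$$

Extend $\Theta_a$ by a constant beyond the range of $\chi_a$. Its derivative is definable and lies in $[0,C]$.

Apply Proposition 2.3 to the regions under the graphs of $\Theta_a'$, obtaining $\beta_2$. Their boundaries have uniformly bounded length and number of components. So the area of the symmetric difference of two such regions is at most $C$ times their Hausdorff distance. Hence

$$\|\Theta_a-\Theta_{a'}\|_\infty\le C\|\beta_2(a)-\beta_2(a')\|.$$

Consider a step $(a,v)\to(a^+,v^+)$. Put $\sigma=\|v^+-v\|$ and $\epsilon=\|\beta_1(a^+)-\beta_1(a)\|$. There is $v'\in\Sigma_a$ with $\|v'-v^+\|\le\epsilon$ and $|W(a,v')-W(a^+,v^+)|\le\epsilon$. We claim that

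$$\int_{E(v)}^{E(v')}\frac{de}{\omega_a(e)}\ge c\sigma-C\epsilon.\tag{15}$$

Suppose that $E(v')\ge E(v)$. Then $\omega_a\le C(\sigma+\epsilon)$ between these levels. This follows from a short path joining $v$ to $v'$ if $\sigma+\epsilon$ is small, and from $\omega_a\le1$ otherwise. Now (15) follows from Proposition 4.1(b).

Suppose that $E(v')<E(v)$. Then (b) gives $\sigma\le C\epsilon$ and $E(v)-E(v')\le C\epsilon^2$. For any $v''$ with an intermediate level, (c) and (9) give

$$\epsilon\le\sigma_{\beta_1}(v'')+C\eta\big(\epsilon+\sigma_0(v'')\big).$$

Thus $\omega_a\ge c\epsilon$ between these levels. The integral is at least $-C\epsilon$, which proves (15).

The bounded quantity $\Theta_a(W(a,v))$ therefore increases in each step by at least $c\sigma-C\epsilon-C\|\beta_2(a^+)-\beta_2(a)\|$. Sum, and take $\beta=(\beta_1,\beta_2)$. □

**Proposition 4.4. (Barrier)** *Let $\hat v(a)$ be a definable section and $\gamma(a)>0$ a definable function. There are a definable level $\ell\in[E(\hat v)+\gamma,E(\hat v)+2\gamma]$ and a bounded definable $\beta$ with the following property. Fix $C_1$, and let $\eta$ be sufficiently small. If $a$ is admissible and*

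$$\sigma_0(\hat v)\le C_1\gamma,\qquad\|\beta(\hat a^+)-\beta(a)\|\le C_1\eta\gamma,$$

*then $E(a,v)>\ell(a)$ implies $E(a^+,v^+)>\ell(a^+)$ whenever $v\in\Sigma_a$ and $v^+\in\Sigma_{a^+}$.*

**Proof.** Choose $\ell$ at distance at least $c\gamma$ from every branch energy. By (14), $\gamma\le C(|E(v)-\ell|+\sigma_0(v))$ for all $v$. Obtain $\beta$ from Proposition 2.3 for the sets $\{E\le\ell\}$, and append $\mathcal T$.

Suppose that the implication fails, and put $\epsilon=\|\beta(a^+)-\beta(a)\|$. Some $v'\in\Sigma_a$ within $\epsilon$ of $v^+$ has $E(v')\le\ell$. By (b), $\sigma_0(v)\le C\epsilon$ and $0<E(v)-\ell\le C\epsilon^2$. Hence $\gamma\le C\epsilon$.

On the other hand, (c) and (9) give $\epsilon\le C_1\eta\gamma+C\eta(\epsilon+(1+C_1)\gamma)$. For small $\eta$, these inequalities contradict $\gamma>0$. □

## 5 Proof of the non-oscillation theorem

Assume that $r_k\ne0$ infinitely often. We derive a contradiction in three stages.

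### 5.1 A comparable scale

Suppose that $0<\limsup r_k/f(m_k)<\infty$ for some positive definable $f$. Use the cap form on the graph of $f$, with $B$ large enough to contain the coordinates $v_k$ of $y^k$. The bases are admissible and, by Proposition 3.2, tame. By Proposition 4.3, $v_k$ has bounded variation. The heights of the bases therefore form a regular scale. This gives $r_k=o(f(m_k))$, a contradiction. Hence

$$\limsup r_k/f(m_k)\in\{0,\infty\}\quad\text{for every positive definable }f.\tag{16}$$

### 5.2 Exclusion of repeated excursions

**Proposition 5.1.** *If $f_*$ is reached, then $r_k/f_*(m_k)\to\infty$.*

**Proof.** Suppose not. We use the spherical form unless stated otherwise, and write $E_i=E(v_i)$.

*Step 1. Choice of an annulus.* For each pair with $\gamma_{ij}=E_j-E_i>0$, apply Proposition 4.4 to $v_i$ and $\gamma_{ij}/8$. This gives $\ell_{ij}$ and $\beta_{ij}$. Collect the breakpoints of all functions used in Propositions 4.1–4.4 for these data, of the $\gamma_{ij}$, and of the ratios

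$$\psi_{ij}=\sigma_{\beta_{ij}}(v_i)/\gamma_{ij}.$$

Let $f$ be the maximum of $f_*$, $\kappa$ and the reached breakpoints. Every other breakpoint $f'$ satisfies $r_k=o(f'(m_k))$. Put $q(a)=s/f(m)$ and $q_k=r_k/f(m_k)$. By (16) and (7),

$$\liminf q_k<\infty=\limsup q_k,\qquad q_{k+1}+1\asymp q_k+1.$$

For large $R$, all late bases $(m_k,r_k)$ with $q_k\ge R$ are admissible for the functions just listed. They lie between the same two breakpoints, so the ordering of the $E_i$ is the same at all of them.

Consider the annulus $R\le q\le RK^2$. We shall choose $K$ first, then $\eta$, then $R$, and finally restrict to large $k$. Call a nonnegative definable function *negligible* if, for every $K$ and $\eta$, it is at most $\eta$ on the annulus once $R$ and then $k$ are large. Formula (8) has three consequences.

(i) A function that is not negligible is bounded below on the annulus by a positive constant independent of $R$ and $K$.

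(ii) If $\psi_{ij}$ is negligible, then it is at most $\eta$ at every late base $(m_k,r_k)$ with $q_k\ge R$. Indeed, if $\alpha=0$, its coefficient tends to zero. Otherwise $\psi_{ij}\asymp(s/f')^\alpha$ for a breakpoint $f'$. Negligibility forces $\alpha<0$ if $f'$ is reached and $\alpha>0$ if it is not.

(iii) For each bounded definable $\beta$ on $\mathcal W$, there is a bounded definable $\beta_0$ on $M$ such that

$$\|\beta(a)-\beta(a')\|\le C\|\beta_0(m)-\beta_0(m')\|+\eta\,|\log(q(a)/q(a'))|.\tag{17}$$

This holds near $y^k$ and $y^{k+1}$, on the annulus enlarged by any fixed factor. Both $\beta_0$ and $C$ are independent of $R$. To see this, use (8) with $f_-=O(f)$ and $f=o(f_+)$, and include $(f_-/f)^\delta$ and $(f/f_+)^{\delta/2}$ in $\beta_0$.

*Step 2. Marked times.* Let $p=\log(q(a^+)/q(a))$, with value $p_i$ on branch $i$. It has the sign and order of the definable function $q(a^+)/q(a)-1$. Call $i$ *active* if $p_i\ne0$ and

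$$\big(\sigma_0(v_i)+\|\beta_0(m_i^+)-\beta_0(m)\|\big)/|p_i|$$

is negligible for every bounded definable $\beta_0$ on $M$. By (17), $\sigma_\beta(v_i)/|p_i|$ is then negligible for every $\beta$.

Choose one $\beta_0$, containing $T$, that witnesses the failure for all inactive branches. By (i), those branches satisfy $|p_i|\le C\sigma_{\beta_0}(v_i)$. If $i,j$ are active and $p_i,p_j$ have opposite signs, Proposition 4.1(c) gives

$$|p_i|+|p_j|\le C|E_i-E_j|\tag{18}$$

on the annulus.

Call a time in the annulus *marked* if $p\ne0$ and $\sigma_{\beta_0}\le\eta_0|p|$. At such a time, take $i$ from (14). Then $|p-p_i|+\sigma_{\beta_0}(v_i)\le C\eta_0|p|$. For a sufficiently small constant $\eta_0$, branch $i$ is therefore active, $p/p_i\in[1/2,2]$, and

$$|E-E_i|\le|E_i-E_j|/20\tag{19}$$

for every active $j$ of the opposite sign.

On any late interval of times spent in the annulus, Proposition 4.3, (17) and tameness give

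$$\sum\sigma_{\beta_0}\le C+C\eta\sum|p|.$$

Suppose that $\sum p\ge0$ and that no marked time has $p>0$. Then $\sum|p|\le2\sum\max\{p,0\}\le2\eta_0^{-1}\sum\sigma_{\beta_0}$. For small $\eta$, this bounds $\sum p$ independently of $R$ and $K$. The same argument works with the signs reversed.

We can thus fix $K$ so that every outward passage through $(RK,RK^2]$ contains a marked time with $p>0$, and every inward passage through $[R,RK]$ contains one with $p<0$. The orbit alternates infinitely often between $q<R$ and $q>RK^2$. In each alternation, choose a marked time in the last relevant passage. We obtain an infinite sequence of marked times with alternating signs. From an outward time to the next inward time, $q\ge R$. From an inward time to the next outward time, $q\le RK^2$.

We show that the associated branches increase strictly in the fixed ordering of their energies. Since there are finitely many branches, this is a contradiction.

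Let $k_1<k_2$ be consecutive chosen times, with branches $j$ and $i$. By (18), $E_i\ne E_j$. Suppose that $\gamma=E_j-E_i>0$. By (18), $\psi_{ij}$ is negligible. By (ii) and Proposition 4.4, the level

$$\ell=\ell_{ij}\in[E_i+\gamma/8,E_i+\gamma/4]$$

cannot be crossed downward while $q\ge R$. By (19), the orbit is above $\ell$ at $k_1$ and below it at $k_2$. This is already impossible if $k_1$ is outward.

*Step 3. Passage below the annulus.* Let $k_1$ be inward. Use the cap form for $f$ with $B=2K^2$, on the leaf $q=q_{k_1}$. Denote its energy by $\bar E$. The functions needed for this form are defined on all of $\mathcal W$, so they can be fixed before $\eta$ and $R$ are chosen.

For a unit vector $v$, (6) shows that $|\bar E-E|\le\eta|p|$, and that the two versions of $(a^+/s,v^+)$ differ by $O(|p|)$. Since $i$ is active, (18) shows that $v_i$ satisfies the assumptions of Proposition 4.4 in the cap form, with width $2\gamma/5$. The resulting barrier lies in $[E_i+0.35\gamma,E_i+0.85\gamma]$.

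At $k_1$, the two decompositions of $y^{k_1}$ coincide, and $\bar E\ge E_i+0.9\gamma$. Therefore

$$\bar E>E_i+0.35\gamma\qquad\text{for }k_1\le k\le k_2.\tag{20}$$

Let $k$ be the last time before $k_2$ with $q_k\le q_{k_1}$. We claim that $y^{k+1}$ is above $\ell$ in the spherical form. It then stays above $\ell$ until $k_2$, which gives the contradiction.

Let $(a,v)$ be the cap coordinates of $y^k$. By (6), $\|v\|\le1$. Let $a^+$ be the cap base of $y^{k+1}$, and let $(\tilde a,u)$ be its spherical coordinates. Enlarge $\beta_{ij}$ to a map $\beta$ containing the projectors of both forms. Put

$$h=\log(q(\tilde a)/q(a))>0,\qquad\epsilon=\|\beta(\tilde a)-\beta(a)\|+\eta h.$$

If the claim fails, there is a unit normal vector $v'$ at $a$ with $\|v'-u\|\le\epsilon$ and $E(v')\le E_i+\gamma/4$.

Apply (12) with the representation $(\tilde a,u)$ of $y^{k+1}$. By (10), its left side is at most

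$$s^2E(v')+Cs^2(\epsilon+\eta\|u-v\|)(\epsilon+\|u-v\|).$$

The first two terms on its right side equal $s^2\bar E(v)+s\langle a^+-\tilde a,\nu(v)\rangle$. Let $a''$ be the point of the cap leaf directly below $\tilde a$. Since $\|v\|\le1$, we have $\langle a''-\tilde a,\nu(v)\rangle\ge0$. By (6), $\|a^+-a''\|\le s\epsilon$, so (10) gives $|\langle a^+-a'',\nu(v)\rangle|\le Cs\epsilon^2$. Consequently,

$$E(v')\ge\bar E(v)+c\|u-v\|^2-C\epsilon^2.$$

Together with (20), this yields $\gamma+\|u-v\|+|E(v')-E_i|\le C\epsilon$. Lipschitz continuity then gives $\sigma_0(v')\le C\epsilon$ and $\|a'^+-\tilde a\|\le Cs\epsilon$. Proposition 4.1(c), applied to $v'$ and $v_i$, gives $\|\tilde a-a_i^+\|\le Cs\epsilon$. Hence $h\le|p_i|+C\epsilon\le C\epsilon$, and

$$\epsilon\le\|\beta(a_i^+)-\beta(a)\|+C\eta\epsilon\le C\eta\gamma+C\eta\epsilon\le C\eta\epsilon.$$

This is impossible for small $\eta$, because $\epsilon>0$. □

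### 5.3 A new scale

By (16) and Proposition 5.1, $r_k/f(m_k)$ tends to $0$ or $\infty$ for every positive definable $f$. By (7), $r_{k+1}\asymp r_k$, so $r_k>0$ eventually.

Use the spherical form, with $a_k=(m_k,r_k)$ and $v_k=(y^k-m_k)/r_k$. For every finite family and every tolerance, the bases $a_k$ are eventually admissible. By (8), each definable function of $a_k$ has an eventually constant sign and a limit. The second property of tameness also holds. It remains to prove bounded variation.

Let $\beta$ contain the map from Proposition 4.3 and all the barrier maps $\beta_{ij}$. For each branch, evaluate along the orbit the quantity

$$D_i=|E-E_i|+\sigma_\beta(v_i).$$

By (14) and (9), $\min_iD_i\le C\sigma_\beta(a_k,v_k)$. We claim that for each pair $i,j$, either $D_i=O(D_j)$ or $D_j=O(D_i)$. Assume that $\gamma=E_j-E_i\ge0$.

* If $\gamma=O(\sigma_\beta(v_i)+\sigma_\beta(v_j))$, the branch with the eventually smaller speed has the smaller $D$, up to a constant.
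* Otherwise both speeds are $o(\gamma)$. By Proposition 4.4, the orbit eventually stays on one side of $\ell_{ij}$. Above it, $|E-E_i|\ge\gamma/8$, so $D_j=O(D_i)$. Below it, $|E-E_j|\ge3\gamma/4$, so $D_i=O(D_j)$.

Hence one fixed branch, denoted by $*$, satisfies $D_*\le C\sigma_\beta(a_k,v_k)$ for all large $k$. Selecting this branch plays the role of selecting a characteristic exponent in [12]. Proposition 4.1(c) now gives

$$\|a_{k+1}-a_*^+(a_k)\|\le Cr_k\,\sigma_\beta(a_k,v_k).$$

For any bounded definable scalar function $\varphi$, it follows that

$$\varphi(a_{k+1})-\varphi(a_k)=\big[\varphi(a_*^+(a_k))-\varphi(a_k)\big]+o(\sigma_\beta(a_k,v_k)).$$

The bracket is a definable function of $a_k$, so its sign is eventually constant. Telescoping gives, for any $\eta>0$ and large $k_0$,

$$\sum_{k=k_0}^{N}|\varphi(a_{k+1})-\varphi(a_k)|\le2\sup|\varphi|+\eta\sum_{k=k_0}^{N}\sigma_\beta(a_k,v_k).\tag{21}$$

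Apply (21) to the entries of $\beta$ and use Proposition 4.3. We obtain $\sum\sigma_\beta\le C+C\eta\sum\sigma_\beta$, uniformly in $N$. Thus $\sum\sigma_\beta<\infty$, and $v_k$ has bounded variation. By (21), $\{a_k\}$ is tame.

Therefore $\{r_k\}$ is a regular scale. Since $M$ is close, $r_k=o(r_k)$, a contradiction. So $y^k=m_k$ eventually, and $\{y^k\}$ is tame by Proposition 3.2. Theorem 1.1 is proved. □

## 6 Applications to the proximal point algorithms

### 6.1 The dual form

Let $g$ be the concave dual objective of (1), equal to $-\infty$ off $\mathcal Q^*$. Let $G_\lambda$ be its Moreau–Yosida regularization and $p_\lambda=I+\lambda\nabla G_\lambda$ its proximal mapping.

**Theorem 6.1. (Primal convergence)** *Let $f_0$ and $\mathcal Q$ be semialgebraic, and assume that $g$ attains a finite maximum. Fix $\lambda>0$ and $\tau\in(0,1)$. Suppose that the sub-problems in (2) are solved exactly, with $X^{k+1}$ selected as a semialgebraic function of $y^k$. If $\{X^k\}$ is bounded, then it converges to an optimal solution of (1), and every semialgebraic function of $X^k$ is eventually monotone.*

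*For the NNM problem, solvability of the sub-problems and boundedness are automatic, and $\operatorname{rank}X^k$ is eventually constant. The same conclusions hold for $\tau=1$ if $g$ has a Lipschitz gradient near $\lim y^k$.*

The selection requirement holds if the minimizer is unique, or if the minimizer of least norm is used.

**Proof.** By [18, Section 4], the projection in the second line of (2) equals $p_\lambda(y^k)$. Thus $y^{k+1}=P(y^k)$, where

$$P=(1-\tau)I+\tau p_\lambda=\nabla\big(\tfrac12\|\cdot\|^2+\tau\lambda G_\lambda\big).$$

This map is semialgebraic, firmly nonexpansive and has a fixed point. So $y^k$ converges to a fixed point $\bar y$. It is also strongly monotone with modulus $1-\tau$. If $\tau=1$ and $\nabla g$ is Lipschitz near $\bar y$, then $P^{-1}=I-\lambda\nabla g$ is Lipschitz there, so $P$ is strongly monotone near $\bar y$.

Theorem 1.1 makes every semialgebraic function of $X^k$ eventually monotone. This includes the entries and, for matrices, the rank. Hence $X^k\to\bar X$. Passing to the limit in the optimality condition and in the update gives

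$$\mathcal A^*\bar y\in\partial f_0(\bar X),\qquad\bar y=\Pi_{\mathcal Q^*}[\bar y+\lambda(b-\mathcal A(\bar X))].$$

These are the KKT conditions of (1). For the nuclear norm, the sub-problems are coercive, and comparison with $X=0$ bounds $\|X^{k+1}\|_*$. □

**Remark 6.1.** The same proof applies to the exact primal PPA of [15] for a feasible NNM problem, with constant $\lambda$ and damping $\tau\in(0,1)$. Its multipliers converge whenever they are bounded and selected semialgebraically.

The convergence theory in [15] allows any nondecreasing sequence $\{\lambda_k\}$. For general semialgebraic programs, that assumption does not give primal convergence.

**Example 6.1.** For $|u|\le1$ and $y\in\Re^2$, let

$$H(u,y)=\tfrac32y_1^2+\tfrac12y_2^2-\varepsilon(y_1-y_2^2-uy_2^3)^2.$$

For small $\varepsilon>0$, this is concave in $u$ and strongly convex in $y$ on the unit disc. Minimize the convex semialgebraic function $f_0(u,z)=\max_{\|y\|\le1}\{\langle y,z\rangle-H(u,y)\}$, with domain $|u|\le1$, subject to $z=0$. The saddle point conditions of the sub-problems show that, with $\tau=1$,

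$$y_1^{k+1}=\frac{y_1^k}{1+3\lambda_k},\qquad y_2^{k+1}=\frac{y_2^k}{1+\lambda_k},\qquad u^k=\frac{y_1^k-(y_2^k)^2}{(y_2^k)^3},$$

as long as $|u^k|\le1$, $y_2^k\neq0$ and $\|y^k\|<1$. The minimizers are unique.

Take $\lambda_k=1-e_k$ with $e_k=c\,4^{-\lfloor k/2\rfloor}$ and small $c>0$. Put $y_2^0=1/2$, and choose $y_1^0$ so that $t_k=y_1^k/(y_2^k)^2\to1$. Since $t_{k+1}/t_k=1-e_k/4+O(e_k^2)$, we have $t_k-1\sim\frac14\sum_{j\ge k}e_j$. This sum equals $\frac83c\,2^{-k}$ for even $k$ and $\frac{10}3c\,2^{-k}$ for odd $k$. Also, $2^ky_2^k$ has a positive limit. Hence $u^k=O(c)$ has two distinct accumulation points.

The dual function has a Lipschitz gradient near zero. So, by Theorem 6.1, the same problem has convergent primal iterates for every constant $\lambda$ and semialgebraic selection.

### 6.2 Gradient methods

**Corollary 6.1.** *Let $F$ be definable, not necessarily convex, with an $L$-Lipschitz gradient on an open convex set. Let $0<t<1/L$, and suppose that $y^{k+1}=y^k-t\nabla F(y^k)$ stays in a compact subset of this set. Then $y^k$ converges to some $\bar y$, and every function analytic near $\bar y$ has an eventually constant sign along the sequence. Unless the sequence is constant,*

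$$\frac{y^k-\bar y}{\|y^k-\bar y\|},\qquad\frac{\nabla F(y^k)}{\|\nabla F(y^k)\|},\qquad\frac{\|y^{k+1}-\bar y\|}{\|y^k-\bar y\|}$$

*all converge and have bounded variation.*

**Proof.** Apply Theorem 1.1 to $\phi=\frac12\|\cdot\|^2-tF$. Since $P$ is injective, a nonconstant orbit never reaches a fixed point. The displayed quantities are bounded definable functions of $y^k$. □

**Remark 6.2.** For consistent equality constraints, the SVT algorithm [2] is the gradient method for a semialgebraic concave dual function that attains its maximum, with $L=\|\mathcal A\|^2$. With a constant steplength below $1/L$, the rank of its iterates is therefore eventually constant, and each singular value is eventually monotone. The eventual rank may exceed the rank of the limit.

## 7 Conclusions and discussions

We have shown that bounded orbits of definable, Lipschitz and strongly monotone gradient maps do not oscillate. For the exact damped method of multipliers with a constant penalty and semialgebraic tie-breaking, this upgrades optimality of the accumulation points to convergence of the whole primal sequence.

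Two questions remain. The first is the undamped method with a nonsmooth dual function, which includes the NNM problem with $\tau=1$. Our proof does not cover it. The relation $s^+\asymp s$ can then fail, because some normal components may converge superlinearly. The second is the continuous-time conjecture. It does not follow formally from Theorem 1.1, since the time-one map of a gradient flow need not be a gradient map.
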